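\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Covh}{\widehat{\operatorname{Cov}}}
\newcommand{\pto}{\xrightarrow{p}}

\title{A Short Proof for EnsembleIV: Conditioning on Ensemble Learners to Establish Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction} \label{sec:intro}
Many regressions in the social sciences now contain a covariate that was predicted rather than observed. A machine learning model is first fitted to a small labeled sample, and its predictions then stand in for the missing covariate in a large unlabeled sample. Whatever the model gets wrong in the first phase becomes measurement error in the second.

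This is a generated regressor problem \citep{pagan}, and several corrections are available \citep[e.g.,][]{yang2018,fong,battaglia}. One line of work uses a second prediction as an instrumental variable (IV) for the first \citep{yang2022,canen}. The EnsembleIV method of \citet{burtch}, henceforth BMYA, takes both predictions from an ensemble and adjusts the instrument by a transformation based on \citet{nevo}. Their main result (Theorem 1, Appendix D) states that, if the instrument is asymptotically excluded, the IV estimator has the same normal limit as least squares on the true covariate.\footnote{Our numbering and comments refer to the arXiv text. We have not compared it with the theory appendix of the version later published in \textit{Management Science}.} Their proof, the only one we know of, expands the mean and variance of the estimator's numerator and denominator term by term.

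In this paper, we replace those expansions with two pointwise inequalities. The argument has three ingredients. First, we center the estimator before approximating it, as in the textbook treatment of IV \citep{wooldridge}. Second, we condition on the fitted learners, which makes the unlabeled records independent. Third, we collect all prediction errors in the numerator into one remainder and apply Chebyshev's inequality to it once. The last two steps are the standard sample-splitting device \citep{chernozhukov,kennedy}, which we carry out in full. We use none of BMYA's lemmas.

One point about the statement needs care. BMYA do not define asymptotic exclusion. If it means only that the covariance between the instrument and the regression error tends to zero, \textit{their theorem is false}, and we give a counterexample. We take it to mean that, given the learners, the exclusion moment is negligible on the root-$n$ scale of the conclusion. We prove that this condition is necessary as well as sufficient. Our proof therefore covers every case in which BMYA's assumptions hold and their conclusion is true.

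The importance of the root-$n$ scale is known for invalid instruments \citep{hahn} and for least squares with generated covariates \citep{battaglia,christensen}. It is also known that errors inherited from a common first phase do not average out across records \citep{pagan,szpiro}. Our contribution is a short, complete proof of BMYA's theorem, together with its exact range of validity. The same proof handles the transformed instrument, for which one further condition turns out to be needed.

\section{Asymptotic Normality: Theory and Proof} \label{sec:theory}
This section states the model, proves the theorem, and then treats the transformed instrument. Table \ref{table:notation} collects the notation.

\begin{table}[!tbh]
\centering
\caption{Glossary of Notation} \label{table:notation}
\begin{tabular}{c|l}
\hline
Notation & Definition \\
\hline
$V$, $X=f(V)$ & Features and true covariate. \\
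$\Xh=X+e_1$, $Z=X+e_2$ & Predictions used as regressor and as instrument. \\
$u=\varepsilon-\beta e_1$ & Error term of the feasible regression. \\
$n_{tr},n_t,n_l,n_u$ & Training, testing, labeled, and unlabeled sample sizes. \\
$\T$, $E_*$ & First-phase information, and expectation given $\T$. \\
$\tau=n_{tr}^{-\gamma/2}$ & Scale of the prediction errors. \\
$q=E[X^2]$ & Second moment of the true covariate. \\
$b=E_*[Zu]$ & Exclusion moment of the fitted instrument. \\
\hline
\end{tabular}
\end{table}

\subsection{Instrumental Variable Estimation with a Generated Regressor} \label{sec:setting}
Records $(Y,X,V)$ are i.i.d., with $X=f(V)$ and $Y=X\beta+\varepsilon$. The covariate $X$ is observed in $D_{label}$, which is divided in fixed proportions into $D_{train}$ and $D_{test}$. It is missing in $D_{unlabel}$. Two learners $\hat f_1,\hat f_2$ are fitted on $D_{train}$, with error functions $e_j=\hat f_j-f$. We set $\Xh=\hat f_1(V)$ and $Z=\hat f_2(V)$, and abbreviate $e_j(V)$ to $e_j$. The feasible regression and its IV estimator are
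\begin{equation} \label{eq:estimator}
Y=\Xh\beta+u, \qquad \hat\beta_{IV}=\frac{\sum_i Z_iY_i}{\sum_i Z_i\Xh_i}.
\end{equation}
Sums over $i$ always run over $D_{unlabel}$, and a ratio with zero denominator may be given any value. BMYA's eleven assumptions are as follows, for a record outside $D_{train}$.
\begin{itemize}
\item \textbf{Assumptions 1--5 (covariate).} The function $f$ is nonrandom, $|f(V)|\le C_1$, the support $\mathbb{S}$ of $f$ is finite, $V\in\mathbb{S}$ almost surely, and $E[f(V)]\neq0$.
\item \textbf{Assumptions 6--8 (learners).} For some $\nu\ge\gamma>0$,
\[
E[e_j\mid V]=0,\qquad E[e_j^2\mid V]=C_2^{(j)}n_{tr}^{-\gamma},\qquad E[e_1e_2\mid V]=C_3\,n_{tr}^{-\nu}.
\]
\item \textbf{Assumptions 9--11 (regression error).}
\[
E[\varepsilon\mid X]=0,\qquad E[\varepsilon e_j\mid X]=0,\qquad E[\varepsilon^2\mid X]=\sigma^2<\infty.
\]
\end{itemize}
The first group gives $q>0$, and we discard any points of $\mathbb{S}$ that have probability zero. The expectations in the second group average over the training of the learners. Limits are taken along any sequence with $n_u,n_l\to\infty$.

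Let $\T$ consist of $D_{label}$ and any randomness used in training. It determines the learners and is independent of $D_{unlabel}$. We write $E_*=E[\,\cdot\mid\T]$. For an unlabeled record, $b=E_*[Zu]$ is the moment that the estimator in \eqref{eq:estimator} treats as zero. We call $Z$ \textit{asymptotically excluded} if
\begin{equation} \label{eq:exclusion}
\sqrt{n_u}\;b\pto0.
\end{equation}

\subsection{Individual Learners as Instruments} \label{sec:main}
\begin{theorem} \label{thm:main}
Under Assumptions 1--11, if $Z$ is asymptotically excluded, then
\begin{equation} \label{eq:limit}
\sqrt{n_u}\,(\hat\beta_{IV}-\beta)\rightsquigarrow\mathcal N\!\left(0,\frac{\sigma^2}{q}\right).
\end{equation}
Conversely, \eqref{eq:limit} implies that $Z$ is asymptotically excluded.
\end{theorem}

\begin{proof}
Let $\delta=\max_{v\in\mathbb S}(|e_1(v)|+|e_2(v)|)$. Each of the finitely many variables $e_j(v)$ has second moment $C_2^{(j)}\tau^2$, so $\delta=O_p(\tau)=o_p(1)$. Put $r=Zu-X\varepsilon=e_2\varepsilon-\beta Ze_1$. Then
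\begin{equation} \label{eq:pointwise}
|Z\Xh-X^2|\le\delta(C_1+\delta),\qquad |r|\le\delta|\varepsilon|+|\beta|\,\delta(C_1+\delta).
\end{equation}
Since $\T$ determines $\delta$ and $E_*[\varepsilon^2]=\sigma^2$, it follows that
\begin{equation} \label{eq:small}
E_*|Z\Xh-X^2|\pto0,\qquad E_*[r^2]\pto0.
\end{equation}
Given $\T$, the unlabeled records are i.i.d., and $E_*[r]=b$ because $E[X\varepsilon]=0$. Markov's and Chebyshev's inequalities, applied given $\T$, therefore yield
\[
n_u^{-1}\sum_i(Z_i\Xh_i-X_i^2)=o_p(1),\qquad n_u^{-1/2}\sum_i(r_i-b)=o_p(1),
\]
where bounded convergence removes the conditioning from the tail probabilities. With $S=n_u^{-1/2}\sum_iX_i\varepsilon_i$ and the law of large numbers for $X_i^2$, we obtain
\begin{equation} \label{eq:expansion}
\sqrt{n_u}\,(\hat\beta_{IV}-\beta)=\frac{n_u^{-1/2}\sum_iZ_iu_i}{n_u^{-1}\sum_iZ_i\Xh_i}=\frac{S+\sqrt{n_u}\,b+o_p(1)}{q+o_p(1)}.
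\end{equation}
The classical central limit theorem gives $S\rightsquigarrow\mathcal N(0,\sigma^2q)$. Hence \eqref{eq:exclusion} implies \eqref{eq:limit} by Slutsky's theorem.

For the converse, \eqref{eq:limit} and \eqref{eq:expansion} show that $S+\sqrt{n_u}\,b$ has the same normal limit as $S$. The two summands are independent, so for every real $t$,
\[
E\exp(\mathrm it\sqrt{n_u}\,b)=\frac{E\exp(\mathrm it(S+\sqrt{n_u}\,b))}{E\exp(\mathrm itS)}\longrightarrow1.
\]
L\'evy's continuity theorem now gives \eqref{eq:exclusion}.
\end{proof}

The limit \eqref{eq:limit} is BMYA's conclusion. They write the variance with $n_u^{-1}\sum_if(V_i)^2$ in place of its limit $q$.\footnote{Their proof holds the $V_i$ fixed and uses $E[\varepsilon\mid V]=0$. In that case our argument gives the conditional limit too, in probability. Given the $V_i$, grouping records by the value of $V$ splits $S$ into finitely many independent sums of centered i.i.d.\ terms, with total variance tending to $E[X^2\varepsilon^2]=\sigma^2q$. The $o_p(1)$ terms remain conditionally negligible by Markov's inequality.} The proof also gives a condition that involves only the sample sizes.

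\begin{corollary} \label{cor:rate}
Under Assumptions 1--11 alone, $\hat\beta_{IV}-\beta=O_p(n_u^{-1/2}+\tau)$, so $\hat\beta_{IV}$ is consistent. If $n_u=o(n_l^{\gamma})$, then \eqref{eq:limit} holds.
\end{corollary}
\begin{proof}
By \eqref{eq:pointwise}, $|b|\le E_*|r|=O_p(\tau)$. Substitute this into \eqref{eq:expansion}.
\end{proof}

\subsection{Extending the Proof to Transformed Instruments} \label{sec:transformed}
Algorithm 1 of BMYA replaces $Z$ with $\hat\sigma_{\Xh}Z-\hat\lambda\hat\sigma_Z\Xh$, where
\[
\hat\lambda=\frac{\Covh(Z,e_1)}{\Covh(\Xh,e_1)}\cdot\frac{\hat\sigma_{\Xh}}{\hat\sigma_Z}
\]
and the sample covariances and standard deviations are computed on $D_{test}$. Rescaling an instrument does not change the estimator, so we normalize the two coefficients to sum to one:
\begin{equation} \label{eq:transformed}
\widetilde Z=\Xh+w(Z-\Xh),\qquad w=\frac{\Covh(\Xh,e_1)}{\Covh(\Xh-Z,e_1)}.
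\end{equation}
Let $\hat\beta_{EIV}$ be the estimator in \eqref{eq:estimator} with instrument $\widetilde Z$.

\begin{corollary} \label{cor:eiv}
Under Assumptions 1--11, suppose that the denominator of $w$ is nonzero with probability tending to one and that $\tau w\pto0$. Then $\hat\beta_{EIV}$ is consistent, and it has the limit \eqref{eq:limit} if and only if $\sqrt{n_u}\,E_*[\widetilde Zu]\pto0$.
\end{corollary}
\begin{proof}
Given $\T$, the instrument $\widetilde Z$ is a fixed function of $V$, and $|\widetilde Z-X|\le(1+|w|)\delta=o_p(1)$. The proof of Theorem \ref{thm:main} uses nothing else about the instrument. Consistency follows from \eqref{eq:small} and \eqref{eq:expansion}.
\end{proof}

The condition $\tau w\pto0$ prevents the transformation from magnifying the prediction errors to the size of $X$. It is absent from BMYA's Corollary 2, and Section \ref{sec:example} shows that it cannot be omitted.

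\underline{\textbf{Remark:}} Under asymptotic exclusion, \eqref{eq:expansion} equals $S/q+o_p(1)$, and $S$ does not involve the learners. An average of a fixed number of such estimators, over pairs of learners or cross-fitting folds, therefore has the same limit.

\section{Benchmarking and Robustness Analyses} \label{sec:benchmark}
The proof of the theorem is complete. We now compare it with earlier arguments, show that its conditions are needed, and consider other readings of BMYA's model.

\subsection{Benchmarking with Earlier Proofs}
BMYA treat $\sum_iZ_i\Xh_i$ and $\sum_iZ_iY_i$ separately. Their two means and two variances require seventeen moment terms, some of third or fourth order in the prediction errors, and the resulting rates must then be carried through a quotient. The two inequalities in \eqref{eq:pointwise} replace all of these terms. We compute no covariances and do not use Assumptions 6, 8, or 10.

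The shorter route also avoids two gaps. First, BMYA add variances across records, although all records share the same fitted learners. Conditioning on $\T$ makes this step valid. Second, their last display discards a term of the form $\sqrt{n_u}\cdot o_p(1)$, which need not vanish. In \eqref{eq:expansion}, both effects are contained in $\sqrt{n_u}\,b$.

The closest related result is the least-squares limit of \citet{battaglia}. \citet[Theorem 1]{christensen} state it compactly by assuming limits for the sample cross-moments, which they verify separately for i.i.d.\ binary labels. Here the corresponding limits are derived from BMYA's assumptions within the proof.

\subsection{A Counterexample with Two Feature Values} \label{sec:example}
Let $V$ be uniform on $\{1,2\}$, let $X=V$ and $\beta=1$, and let $\varepsilon\sim\mathcal N(0,1)$ be independent of $V$. Let $\xi_1,\xi_2$ be the values of $(-1)^V$ in the first two training records. For any $\gamma>0$, take learners with errors
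\[
e_1(v)=\tau\xi_1(-1)^v,\qquad e_2(v)=\tau\xi_2.
\]
Since $\xi_1,\xi_2$ are independent fair signs, Assumptions 1--11 hold with $C_2^{(j)}=1$, $C_3=0$, and $\nu=\gamma$. The variance in \eqref{eq:limit} is $2/5$.

\begin{proposition} \label{prop:example}
In this example:
\begin{itemize}
\item[(i)] $\Cov(Z,u)=0$ and $\Cov(Z,u\mid\T)\to0$, yet \eqref{eq:limit} holds only if $n_u=o(n_l^\gamma)$.
\item[(ii)] With probability tending to one, $E_*[\widetilde Zu]=0$. Yet $\sqrt{n_u}(\hat\beta_{EIV}-\beta)\rightsquigarrow\mathcal N(0,4/9)$, whatever the relative growth of $n_u$ and $n_l$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We have $E_*[u]=0$ and
\[
\Cov(Z,u\mid\T)=b=-\tau\xi_1E[V(-1)^V]=-\tau\xi_1/2.
\]
Thus $\Cov(Z,u)=E[b]=0$, while \eqref{eq:exclusion} is equivalent to $n_u\tau^2\to0$. Apply Theorem \ref{thm:main}.

(ii) With probability tending to one, both values of $V$ occur in $D_{test}$ and $\tau<1/2$. The ratio of covariances in \eqref{eq:transformed} is then the ratio of the increments of $\Xh$ and $\Xh-Z$ from $V=1$ to $V=2$. This gives $w=(1+2\tau\xi_1)/(2\tau\xi_1)$, and hence
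\[
\widetilde Z=(3+\xi_1\xi_2)/2+\tau\xi_2\neq0
\]
at both values of $V$. The instrument is constant, so $E_*[\widetilde Zu]=0$ and
\[
\sqrt{n_u}(\hat\beta_{EIV}-\beta)=\frac{n_u^{-1/2}\sum_iu_i}{n_u^{-1}\sum_i\Xh_i}=\frac{n_u^{-1/2}\sum_i\varepsilon_i+O_p(\tau)}{3/2+o_p(1)}\rightsquigarrow\mathcal N(0,4/9).\qedhere
\]
\end{proof}

Part (i) refutes the reading of BMYA's theorem that places no rate on exclusion. For instance, with $\gamma=1$ and $n_u/n_l\to\infty$, \eqref{eq:expansion} shows that $\sqrt{n_u}\,|\hat\beta_{IV}-\beta|$ diverges in probability. It also shows that the growth condition in Corollary \ref{cor:rate} cannot be relaxed in general. Part (ii), where $|\tau w|\pto1/2$, shows that even exact exclusion does not give the transformed estimator the variance in \eqref{eq:limit}.

\subsection{Sensitivity to the Sampling Model} \label{sec:sensitivity}
BMYA also intend their method for continuous covariates, and their variance calculations treat prediction errors as independent across records. To cover both, consider an \textit{extended model}. The set $\mathbb S$ may be infinite, and the errors $e_j(V,U)$ may depend on a seed $U$ drawn i.i.d.\ for each record, independently of everything else. The seeds of labeled records belong to $\T$. We keep the remaining assumptions and replace finiteness with
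\begin{equation} \label{eq:product}
E[e_1^2e_2^2]\to0.
\end{equation}
This holds whenever the predictions are uniformly bounded. It also follows from the bound $O(n_l^{-2\nu})$ on the variance of $e_1e_2$ that BMYA use in their proof. We call the errors \textit{record-level} if the functions $e_j(\cdot,\cdot)$ are nonrandom, though they may depend on $n_{tr}$.

\begin{proposition} \label{prop:extended}
In the extended model:
\begin{itemize}
\item[(i)] Theorem \ref{thm:main} remains true.
\item[(ii)] With record-level errors, \eqref{eq:limit} holds if and only if $\beta C_3\sqrt{n_u}\,n_{tr}^{-\nu}\to0$.
\item[(iii)] With record-level errors, suppose that $E[e_j^4]=O(\tau^4)$ and $|E[e_1(e_1-e_2)]|\ge c\tau^2$ for a constant $c>0$. Then $\hat\beta_{EIV}$ has the limit \eqref{eq:limit} whenever $n_u=o(n_l^{1+\gamma})$.
\end{itemize}
\end{proposition}

Appendix \ref{ap:extended} gives the proof and shows that \eqref{eq:product} cannot simply be deleted. By part (ii), a growth restriction is needed even with independent errors, unless $\beta C_3=0$. By part (iii), the transformation relaxes that restriction when $2\nu<1+\gamma$.

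\section{Discussion}
Once the learners are held fixed, the IV estimator differs from least squares on the true covariate, to first order, only through the exclusion moment $b$. Two pointwise bounds and the classical limit theorems establish this, and the same expansion shows exactly when BMYA's normal limit holds. Consistency of $\hat\beta_{IV}$ needs no relation between the sample sizes, but the normal limit can fail when unlabeled data accumulate much faster than labels.

Like the original theorem, our results concern a linear second phase with one instrument at a time. Instrument selection, generalized linear models, and the bootstrap are outside their scope. In particular, the counterexample does not settle whether BMYA's bootstrap, which also resamples the labeled data, is valid when \eqref{eq:exclusion} fails. That is a natural question for future work.

\appendix

\section{Statistical Properties in the Extended Model} \label{ap:extended}
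\begin{proof}[Proof of Proposition \ref{prop:extended}]
(i) Only \eqref{eq:small} needs a new justification. We have
\[
Z\Xh-X^2=X(e_1+e_2)+e_1e_2,\qquad r=e_2\varepsilon-\beta Xe_1-\beta e_1e_2.
\]
It therefore suffices that $e_1$, $e_2$, $e_1e_2$, and $e_2\varepsilon$ have conditional second moments $o_p(1)$. By Markov's inequality, we may check that their unconditional second moments vanish. For the first three, this is Assumption 7 and \eqref{eq:product}. For the last, $(\T,U)$ is independent of $(V,\varepsilon)$, so $E[e_j^2\mid V,\varepsilon]=C_2^{(j)}\tau^2$ and $E[e_j^2\varepsilon^2]=C_2^{(j)}\tau^2\sigma^2\to0$.

(ii) Here $b=E[r]=-\beta C_3n_{tr}^{-\nu}$ by Assumptions 6, 8, and 10. Apply part (i).

(iii) Let $A=E[\Xh e_1]=C_2^{(1)}\tau^2$ and $B=E[(\Xh-Z)e_1]$, so that $|B|\ge c\tau^2$. Since $E[e_1]=0$, these are the population versions of the covariances in $w=\hat A/\hat B$. The variables $e_j$ and $\Xh e_1$ have $L^2$ norm $O(\tau)$, and $(\Xh-Z)e_1$ has $L^2$ norm $O(\tau^2)$. Chebyshev's inequality on $D_{test}$ thus gives
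\[
\hat A-A=O_p(\tau n_t^{-1/2}),\qquad \hat B-B=O_p(\tau^2n_t^{-1/2}).
\]
Hence $|\hat B|\ge c\tau^2/2$ with probability tending to one, and $\tau w=O_p(\tau+n_t^{-1/2})=o_p(1)$.

The error of $\widetilde Z$ is $\tilde e=e_1+w(e_2-e_1)$. Given $\T$, the $L^2$ norms of $\tilde e$, $e_1\tilde e$, and $\tilde e\varepsilon$ are at most a constant times $(1+|w|)\tau=o_p(1)$. As in part (i), \eqref{eq:small} and \eqref{eq:expansion} therefore hold for $\widetilde Z$. Finally, $\hat A-w\hat B=0$ gives
\[
E_*[\widetilde Zu]=-\beta(A-wB)=\beta(\hat A-A)-\beta w(\hat B-B)=O_p(\tau n_t^{-1/2}).
\]
This is $o_p(n_u^{-1/2})$ when $n_u=o(n_l^{1+\gamma})$.
\end{proof}

\underline{\textbf{Remark:}} The extended model needs some control of $e_1e_2$. Take $X=1$, $\beta=1$, an independent standard normal $\varepsilon$, and $n_u=n_{tr}^2$. Let the seed set $(e_1,e_2)$ to each of the four points $n_u^{1/4}(\pm1,\pm1)$ with probability $1/(4n_u)$, and to $(0,0)$ otherwise. All assumptions except \eqref{eq:product} hold with $\gamma=\nu=1$, and $b=0$. However, $n_u^{-1/2}\sum_ie_{1i}e_{2i}$ is a sum of a $\mathrm{Binomial}(n_u,1/n_u)$ number of fair signs, independent of $S$, while the other remainder terms still vanish. The limit of $\sqrt{n_u}(\hat\beta_{IV}-\beta)$ therefore has characteristic function $\exp(-t^2/2+\cos t-1)$ and is not normal.

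\end{document}
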